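# QUASI-INTERPOLATION UP TO THE BOUNDARY: OPTIMAL WEIGHTS AND THE LOSS OF HALF THE SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel quasi-interpolation on a bounded domain is inaccurate near the boundary. We ask how much of this error can be removed by the choice of weights alone, with one kernel, one scale $h$, and no data from outside. Let the domain be Lipschitz, and let the kernel be a Gaussian times a polynomial, nonzero at the origin, with moment order $k$. We prove that the least worst-case uniform error on the unit ball of $W_\infty^l$, over all centers and all real weights, is $h^{\min\{k,l/2\}}$ up to logarithmic factors. The interior order is $\min\{k,l\}$, so the boundary costs exactly half of the smoothness. For the Gaussian itself and $l\ge2$, the rational form of the scheme has exact order $\min\{2,(l+1)/2\}$. Both orders are attained by weights that solve one Tikhonov-regularized linear system, independent of the target function. On random centers, and on low-discrepancy centers in the cube, these weights also give the optimal rates in the number of centers, up to logarithms. Finally, for $l\ge2$, no even Schwartz kernel that is nonzero at the origin gives the unnormalized scheme an order above $(l+1)/2$.

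**Key words.** boundary effect, Gaussian kernel, lower bound, quasi-interpolation, regularization

**AMS subject classifications.** 41A25, 41A30, 41A63, 65D15

## 1. Introduction

Fix a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, centers $\Xi=\{t_j\}_{j=1}^N\subset\Omega$, real weights $\omega_j$, and a kernel $\psi$. Write $\psi_h=h^{-d}\psi(\cdot/h)$. Gao, Fasshauer, Sun, and Zhou [7] study the quasi-interpolant and its rational form,

$$Q_hf(x)=\sum_{j=1}^N\omega_jf(t_j)\psi_h(x-t_j),\qquad Q_h^*f=\frac{Q_hf}{r_h},\qquad r_h=Q_h1. \tag{1.1}$$

They take the weights of a Monte Carlo or quasi-Monte Carlo rule. For a kernel of moment order $k$ and a target with $l$ derivatives, they bound the bias by $Ch^{\min\{k,l\}}$. This bound holds only at a positive distance from $\partial\Omega$, a restriction they call a blemish. The restriction is needed for those weights. At a flat piece of the boundary a quadrature rule sees half of the Gaussian, and division by $r_h$ still leaves an error of order $h$.

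The weights in (1.1) are free, however. *Can they alone remove the boundary error?* One might expect not, since a single weight per center has to correct every moment at every point of the boundary layer.

The remedies known to us change some other ingredient. Müller and Varnhorn [15] quantified the truncation error of Gaussian quasi-interpolation on an interval, and Chen and Cao [2] obtained global bounds by extending the target function. Gasser and Müller [9] modified the kernel near the boundary. Adcock, Huybrechs, and Piret [1] placed centers outside the domain in a least squares fit. Gao, Hu, Sun, and Wang [8] used a change of variables to pass to the torus, which is also the setting of Sun's recent work [18]. Moving least squares [13, 19] is accurate up to the boundary, but it solves a new system at each evaluation point and is not of the form (1.1).

The closest construction is that of Lanzara, Maz'ya, and Schmidt [12]. They obtained high order on scattered centers by multiplying each Gaussian by its own polynomial, so as to form an approximate partition of unity. Reweighting has been used to reduce smoothing bias [11], and the interpolant of the constant $1$ is the denominator in rescaled radial basis interpolation [4]. We have found no result, upper or lower, on the best order that (1.1) can reach on all of $\Omega$.

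We determine this order for the Gaussian and for its polynomial multiples that are nonzero at the origin. In the uniform norm on $W_\infty^l(\Omega)$, the best order of $Q_h$ is $\min\{k,l/2\}$. For the Gaussian and $l\ge2$, the best order of $Q_h^*$ is $\min\{2,(l+1)/2\}$. Up to logarithms, the full second order of the Gaussian therefore extends to the boundary exactly when $l\ge4$ for $Q_h$, and exactly when $l\ge3$ for $Q_h^*$.

Two facts explain these exponents. First, every moment of a Gaussian scheme is a combination of derivatives of $r_h$, so it suffices to make $r_h$ nearly constant. Second, accuracy $\varepsilon$ in $r_h$ requires weights of size $1/\varepsilon$, and these amplify the Taylor remainder to $h^l/\varepsilon$. This square-root balance has a classical relative, the $\sqrt\varepsilon$ law for half-line equations in radiative transfer [6]. Power laws also arise when analytic continuation is treated by Tikhonov regularization [10].

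Section 2 contains the notation and three lemmas. Section 3 constructs the weights, proves that they are optimal, and gives a lower bound for general even kernels. Section 4 converts the results into rates in $N$.

## 2. Preliminaries

### 2.1. Kernels and notation

Let $l\ge1$ be an integer. Put $\|f\|_l=\max_{|\alpha|\le l}\|\partial^\alpha f\|_{L^\infty(\Omega)}$, so that $\|\cdot\|_0$ is the uniform norm on $\Omega$. Define

$$E=\sup_{\|f\|_l\le1}\|Q_hf-f\|_0,\qquad E^*=\sup_{\|f\|_l\le1}\|Q_h^*f-f\|_0,\qquad \Lambda=\sup_{x\in\Omega}\sum_j|\omega_j\psi_h(x-t_j)|.$$

We set $E^*=\infty$ if $r_h$ vanishes somewhere in $\Omega$.

Throughout, $L=\ln(1/h)$, and $X\preceq Y$ means $X\le CL^CY$. All statements are for $0<h\le h_0$. The positive constants $c,C,h_0$ depend on $\Omega,\psi,l$ and on parameters declared fixed. They never depend on $h$, the centers, or the weights.

Let $\gamma(x)=(2\pi)^{-d/2}e^{-|x|^2/2}$.

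**Definition 2.1** (kernels). A real Schwartz function $\psi$ is *admissible* if $\int\psi=1$ and $\psi(0)\neq0$. It is of *Gaussian type* if, in addition, $\psi/\gamma$ is a polynomial. Its *order* $k$ is the least positive integer such that $m_\alpha:=\int x^\alpha\psi(x)\,dx\ne0$ for some $|\alpha|=k$.

A kernel of Gaussian type has finite order, since its Fourier transform is entire and nonconstant. The Gaussian has order $2$, and the Laguerre–Gaussian kernels of [14] realize every even order.

For every polynomial $q$ there is a polynomial $\tilde q$ with

$$q\gamma=\tilde q(\partial)\gamma,\qquad \tilde q(0)=\int q\gamma, \tag{2.1}$$

and we have

$$|(q\gamma)(x+\zeta)|\le C_qe^{-|x|^2/4},\qquad x\in\mathbb R^d,\ \zeta\in\mathbb C^d,\ |\zeta|\le3. \tag{2.2}$$

**Definition 2.2** (regular centers). Fix $b>0$. A set $\Xi\subset\Omega$ is *$h$-regular* if every point of $\Omega$ is within $hL^{-3}$ of $\Xi$, and no ball of radius $h$ contains more than $L^b$ points of $\Xi$.

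A maximal $hL^{-3}$-separated subset of $\Omega$ is $h$-regular with $b=3d+1$.

We mostly work in scaled variables:

$$D=h^{-1}\Omega,\qquad z_j=t_j/h,\qquad w_j=h^{-d}\omega_j,\qquad \mu(\phi)=\sum_jw_j\phi(z_j).$$

Then

$$Q_hf(hx)=\mu\big(f(h\cdot)\,\psi(x-\cdot)\big),\qquad r(x):=r_h(hx)=\mu\big(\psi(x-\cdot)\big).$$

We use three standard properties of bounded Lipschitz domains.

- Each $x\in D$ is the vertex of a closed truncated convex cone $\Gamma_x\subset D\cap\bar B(x,1)$, congruent to a fixed cone with nonempty interior.
- Any $x,x'\in D$ are joined in $D$ by a path of length at most $C|x-x'|$.
- There is a bounded extension operator $W^l_\infty(\Omega)\to W^l_\infty(\mathbb R^d)$ [17, Chapter VI].

### 2.2. A sampling inequality

The next lemma follows the usual norming-set argument [16, 19]. It uses Wilhelmsen's Markov inequality [20]: on a convex body of minimal width $v$, a real polynomial $p$ of degree $n$ satisfies $\max|\nabla p|\le4n^2v^{-1}\max|p|$.

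**Lemma 2.3.** *Fix $a>0$ and a multi-index $\alpha$. Let $Z\subset D$ come within $L^{-3}$ of every point of $D$, and let $x\in D$. Let $F$ be entire and real on $\mathbb R^d$. Suppose that $|F|\le B$ on the complex ball $|\zeta-x|\le2$, and that $|F|\le\delta$ on $Z\cap\bar B(x,1)$. Then*
$$|\partial^\alpha F(x)|\preceq\delta+h^aB.$$

*Proof.* Let $p$ be the Taylor polynomial of $F$ at $x$ of degree $n=\lceil L^{5/4}\rceil$. Cauchy's estimates on complex lines through $x$ give $|F-p|\le2^{-n}B$ on $\bar B(x,1)$.

Contract a ball inscribed in $\Gamma_x$ toward any given point of $\Gamma_x$. By convexity, that point is within $CL^{-3}$ of a ball of radius $2L^{-3}$ contained in $\Gamma_x$, and this ball meets $Z$. Markov's inequality therefore gives
$$\max_{\Gamma_x}|p|\le\delta+2^{-n}B+Cn^2L^{-3}\max_{\Gamma_x}|p|.$$
Since $n^2L^{-3}\to0$, the last term can be absorbed. Applying Markov's inequality $|\alpha|$ times yields
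$$|\partial^\alpha F(x)|=|\partial^\alpha p(x)|\le Cn^{2|\alpha|}(\delta+2^{-n}B).$$
Finally, $2^{-n}\le h^a$ for small $h$. ∎

### 2.3. The size of the weights

Let $\psi$ be admissible. Choose $c_0\in(0,1/2]$ with $|\psi|\ge|\psi(0)|/2$ on $B(0,2c_0)$. Let $S$ be a maximal $c_0$-separated subset of $D$, and let $S'$ consist of those $s\in S$ within distance $1$ of some $z_j$. For smooth $\phi$, put
$$[\phi]_s=\max_{|\alpha|\le l}\ \sup_{D\cap\bar B(s,1)}|\partial^\alpha\phi|.$$
We say that the weights have *size* $M$ if

$$|\mu(\phi)|\le M\sum_{s\in S'}[\phi]_s\qquad\text{for all }\phi\in C^\infty(\mathbb R^d). \tag{2.3}$$

**Lemma 2.4.** *Any weights have size $C(1+h^{-l}E)$, and also size $C\Lambda$. If $E^*<\infty$, then*

$$|\mu(\phi)|\le C(1+h^{-l}E^*)\sum_{s\in S'}|r(s)|\,[\phi]_s. \tag{2.4}$$

*Proof.* Take a smooth partition of unity $\{\chi_s\}_{s\in S}$ on $D$, with $\chi_s$ supported in $B(s,2c_0)$ and with uniformly bounded derivatives. Define $f_s(hx)=\chi_s(x)\phi(x)/\psi(s-x)$, extended by zero. Then
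$$\|f_s\|_0\le C[\phi]_s,\qquad \|f_s\|_l\le Ch^{-l}[\phi]_s,\qquad \mu(\chi_s\phi)=Q_hf_s(hs).$$
The last quantity vanishes unless $s\in S'$. Its modulus is at most $\|f_s\|_0+E\|f_s\|_l$, at most $\Lambda\|f_s\|_0$, and at most $|r(s)|(\|f_s\|_0+E^*\|f_s\|_l)$. Sum over $s$. ∎

In the original variables, write $\omega(\phi)=\sum_j\omega_j\phi(t_j)$.

**Lemma 2.5.** *Fix a compact set $K\subset\Omega$ and $n\ge1$. If $E\le1$, then every smooth $\phi$ supported in $K$ satisfies*
$$\Big|\omega(\phi)-\int\phi\Big|\le C(E+h^n)\|\phi\|_l.$$

*Proof.* We have $\omega(\phi)=\int_{\mathbb R^d}Q_h\phi$. On $\Omega$, $|Q_h\phi-\phi|\le E\|\phi\|_l$. For $x\notin\Omega$, Lemma 2.4 and the rapid decay of $\psi$ give, for every fixed $n'$,
$$|Q_h\phi(x)|\le Ch^{-l-d}\|\phi\|_l\big(h/\operatorname{dist}(x,K)\big)^{n'}.$$
Take $n'=n+l+d$ and integrate. ∎

## 3. The main results

For centers $\Xi$ and $\varepsilon>0$, define the *regularized weights*

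$$(\omega_j)_j=h^d(A+\varepsilon^2I)^{-1}\mathbf 1,\qquad A=\big(\gamma((t_i-t_j)/h)\big)_{i,j}. \tag{3.1}$$

The matrix $A$ is positive semidefinite, so the inverse exists. The same formula serves for all kernels of Gaussian type.

**Theorem 3.1** (exact orders). *Let $\psi$ be of Gaussian type and of order $k$. Let $\mathcal E(h)$ and $\mathcal E^*(h)$ be the infima of $E$ and $E^*$ over all finite sets of centers in $\Omega$ and all real weights.*

*(a) For $l\ge1$,*
$$c\big(h^k+L^{-C}h^{l/2}\big)\le\mathcal E(h)\le C\big(h^k+L^Ch^{l/2}\big).$$

*(b) For $l\ge2$,*
$$\mathcal E^*(h)\le C\big(h^k+L^Ch^{(l+1)/2}\big).$$
*If moreover $\psi=\gamma$, then*
$$\mathcal E^*(h)\ge c\big(h^2+L^{-C}h^{(l+1)/2}\big).$$

*On every $h$-regular set, the weights (3.1) achieve the upper bounds, with $\varepsilon=h^{l/2}$ in (a) and $\varepsilon=h^{(l-1)/2}$ in (b).*

The upper bounds are proved in subsection 3.1 and the lower bounds in subsection 3.2.

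### 3.1. Regularization

Both halves of the proof rest on one lemma. It says that a Gaussian centered anywhere in $\mathbb R^d$ can be imitated on $D$ by Gaussians centered in $D$, with error $\varepsilon$ and coefficients of size $1/\varepsilon$. The exponential conjugation in its proof is the device of Combes and Thomas [3].

**Lemma 3.2** (localization). *Fix $a>0$. Let $\Xi$ be $h$-regular, $Z=h^{-1}\Xi$, and $h^a\le\varepsilon\le1$. For $y\in\mathbb R^d$, put*
$$v^y=(A+\varepsilon^2I)^{-1}\big(\gamma(z-y)\big)_{z\in Z},\qquad R_y=\gamma(\cdot-y)-\sum_{z\in Z}v_z^y\,\gamma(\cdot-z).$$
*Then, for each fixed $\alpha$, all $z\in Z$, and all $x\in D$,*

$$|v_z^y|\le C\varepsilon^{-1}e^{-|z-y|/L},\qquad|\partial^\alpha R_y(x)|\preceq\varepsilon\,e^{-|x-y|/L}. \tag{3.2}$$

*Proof.* After a translation we may take $y=0$. Let $|\eta|=1/L$ and $u_z=e^{\eta\cdot z}v_z^0$. We have $e^{\eta\cdot x}\gamma(x)=\kappa\gamma(x-\eta)$ with $\kappa=e^{|\eta|^2/2}\le2$. The linear system therefore becomes
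$$\varepsilon^2u_z+\kappa\sum_{z'}\gamma(z-z'-\eta)\,u_{z'}=\kappa\gamma(z-\eta).$$
Write $\gamma(x)=\int e^{i\xi\cdot x}d\sigma(\xi)$, where $d\sigma=(2\pi)^{-d}e^{-|\xi|^2/2}d\xi$ has mass at most $1$. Put $U(\xi)=\sum_zu_ze^{i\xi\cdot z}$. Multiply the system by $u_z$, sum over $z$, and take real parts. With $|u|$ the Euclidean norm,
$$\varepsilon^2|u|^2+\kappa\int\cos(\xi\cdot\eta)\,|U|^2d\sigma\le\kappa\int|U|\,d\sigma\le\frac\kappa2\int(1+|U|^2)\,d\sigma.$$
For $|\xi|\le L$ we have $\cos(\xi\cdot\eta)\ge1/2$. Hence
$$\varepsilon^2|u|^2\le1+3\int_{|\xi|>L}|U|^2d\sigma\le1+C(\#Z)\,e^{-L^2/4}|u|^2.$$
Here $\#Z\le CL^bh^{-d}$ and $e^{-L^2/4}=h^{L/4}$. For small $h$ the last term is thus at most $\varepsilon^2|u|^2/2$, and so $|u|\le\sqrt2/\varepsilon$. Choosing $\eta$ in the direction of $z$ proves the first estimate.

At points $z\in Z$, the system says that $R_y(z)=\varepsilon^2v_z^y$. So $|R_y|\le C\varepsilon e^{-|x-y|/L}$ on $Z\cap\bar B(x,1)$. By (2.2) and the first estimate,
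$$|R_y(\zeta)|\le CL^b\varepsilon^{-1}e^{-|x-y|/L}\qquad\text{for }\zeta\in\mathbb C^d,\ |\zeta-x|\le2.$$
Apply Lemma 2.3 with $2a$ in place of $a$, and use $h^{2a}\le\varepsilon^2$. ∎

**Proposition 3.3.** *Let $\psi$ be of Gaussian type and of order $k$, and let $\Xi$ and $\varepsilon$ be as in Lemma 3.2. The weights (3.1) satisfy $\|r_h-1\|_0\preceq\varepsilon$, $\Lambda\preceq1/\varepsilon$, and*
$$\|Q_hf-fr_h\|_0\le C\big(h^k+L^C(h\varepsilon+h^l/\varepsilon)\big)\|f\|_l.$$

*Proof.* Since $\int\gamma(z-y)\,dy=1$, we have $w=\int v^y\,dy$. The function $u=\sum_zw_z\gamma(\cdot-z)$ then satisfies $1-u=\int R_y\,dy$. Integrating (3.2) over $y$ gives
$$|w_z|\preceq1/\varepsilon,\qquad|\partial^\alpha(u-1)|\preceq\varepsilon\quad\text{on }D.$$
By (2.1), applied to $q\gamma=x^\alpha\psi$,

$$\sum_zw_z(x-z)^\alpha\psi(x-z)=\tilde q(\partial)u(x)=m_\alpha+O(L^C\varepsilon),\qquad x\in D. \tag{3.3}$$

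The case $\alpha=0$ bounds $r_h-1$. Regularity of $\Xi$ gives

$$\sum_z|w_z|(1+|x-z|)^l\,|\psi(x-z)|\preceq1/\varepsilon, \tag{3.4}$$

which bounds $\Lambda$.

Extend $f$ to $\mathbb R^d$ and expand:
$$f(hz)-f(hx)=\sum_{1\le|\alpha|<l}\frac{(-h)^{|\alpha|}}{\alpha!}\partial^\alpha f(hx)\,(x-z)^\alpha+O\big(h^l|x-z|^l\|f\|_l\big).$$
Multiply by $w_z\psi(x-z)$ and sum over $z$. Use (3.3) for the polynomial part, recalling that $m_\alpha=0$ for $1\le|\alpha|<k$, and use (3.4) for the remainder. ∎

*Proof of the upper bounds in Theorem 3.1.* Proposition 3.3 gives $E\le Ch^k+CL^C(\varepsilon+h^l/\varepsilon)$. Take $\varepsilon=h^{l/2}$.

If $l\ge2$ and $\varepsilon=h^{(l-1)/2}$, then $r_h\ge1/2$ on $\Omega$. Hence $E^*\le Ch^k+CL^C(h\varepsilon+h^l/\varepsilon)$, which is the bound in (b). ∎

### 3.2. Optimality

The centers and weights are now arbitrary. The idea is that small weights would force $r$ to remain nearly constant beyond the boundary, although $r$ is negligible far from $D$.

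Choose $x_0\in D$ whose first coordinate is within $1$ of its supremum over $D$. Put
$$y_0=x_0+(L+1)e_1,\qquad W(x)=e^{|x-x_0|/(2L)}.$$
Then $\operatorname{dist}(y_0,D)\ge L$.

**Proposition 3.4** (continuation across the boundary). *Let $\psi$ be of Gaussian type. Fix $a>0$, and let $1\le M\le h^{-a}$ and $\delta\ge h^a$. Suppose that $r(x_0)\ge1/2$, that $|\partial_1r|\le\delta W$ on $D$, and that*

$$|\mu(\phi)|\le M\sum_{s\in S}W(s)[\phi]_s\qquad\text{for all }\phi\in C^\infty(\mathbb R^d). \tag{3.5}$$

*Then $M\delta\succeq1$.*

*Proof.* We may assume $\delta\le1$. Apply Lemma 3.2 with $\varepsilon=\sqrt{\delta/M}\in[h^a,1]$ to an auxiliary $h$-regular set. This set need not be related to the centers of the scheme.

By (2.1), there is a polynomial $q$ with $(\partial_1\psi)(y-t)=q(\partial_t)\gamma(t-y)$ for all $y$ and $t$. Apply $q(\partial)$, and then $\mu$, to the definition of $R_y$. This gives the identity
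$$\partial_1r(y)=\sum_{z\in Z}v_z^y\,\partial_1r(z)+\mu\big(q(\partial)R_y\big),\qquad y\in\mathbb R^d.$$
For $y$ on the segment $[x_0,y_0]$, we have $W(x)\le Ce^{|x-y|/(2L)}$. So (3.2) and the hypotheses give
$$|\partial_1r(y)|\preceq\delta/\varepsilon+M\varepsilon=2\sqrt{M\delta}.$$
On the other hand, (2.2) and (3.5) give
$$|r(y_0)|\le CM\sum_{s\in S}e^{|s-y_0|/(2L)-|s-y_0|^2/4}\le CMe^{-L^2/8}\le1/4.$$
Integrating along the segment, we obtain $1/4\le r(x_0)-r(y_0)\preceq\sqrt{M\delta}$. ∎

**Theorem 3.5** (accuracy against stability). *Let $\psi$ be of Gaussian type. Fix $a>0$, and let $1\le M\le h^{-a}$. Any weights of size $M$, and also any weights with $\Lambda\le M$, satisfy*
$$\|r_h-1\|_0\succeq1/M.$$

*Proof.* By Lemma 2.4, it suffices to treat weights of size $M$. Put $\delta=\|r_h-1\|_0+h^{a+1}$. We may assume $\delta\le1/2$.

Apply (2.3) to the real and imaginary parts of $\psi(\zeta-\cdot)$. By (2.2), $|r(\zeta)|\le CM$ whenever $\zeta\in\mathbb C^d$ is within distance $2$ of $\mathbb R^d$. Lemma 2.3, with $Z=D$ and $F=r-1$, gives
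$$|\partial_1r|\preceq\delta+h^{2a+1}M\le2\delta\quad\text{on }D.$$
Proposition 3.4 now yields $\delta\succeq1/M$. The term $h^{a+1}\le h/M$ can be absorbed. ∎

*Proof of the lower bound in Theorem 3.1(a).* We may assume $E\le1$. The weights have size $C(1+h^{-l}E)$, and $\|r_h-1\|_0\le E$. Theorem 3.5 gives $(E+h^l)^2\succeq h^l$. Hence $E\succeq h^{l/2}$.

It remains to prove $E\ge ch^k$. Choose $|\alpha|=k$ with $m_\alpha\ne0$. Fix $f,g\in C_c^\infty(\Omega)$ with $\int f=1$ and $g=x^\alpha$ near the support of $f$. Put $g_h(t)=\int g(t+hx)\psi(x)\,dx$. Then $\int g\,Q_hf=\omega(fg_h)$ and $\|fg_h\|_l\le C$. By Lemma 2.5,
$$\int fg+O(E)=\int fg_h+O(E+h^{k+1}).$$
Taylor's formula gives $\int f(g_h-g)=m_\alpha h^k+O(h^{k+1})$. Hence $E\ge ch^k$. ∎

*Proof of the lower bound in Theorem 3.1(b).* Let $\psi=\gamma$ and $E^*<\infty$. The function $r$ has constant sign on $D$. Multiplying all weights by a nonzero constant does not change $Q_h^*$, so we may assume $r>0$ on $D$ and $r(x_0)=1$.

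Let $f_i$ be the $i$th coordinate function. Differentiating the Gaussian gives Tweedie's formula [5],
$$Q_h^*f_i(hx)-f_i(hx)=h\,\partial_ir(x)/r(x).$$
Therefore, for $x,x'\in D$,

$$|\nabla r(x)|\le Ch^{-1}E^*r(x),\qquad r(x')\le r(x)\exp\big(Ch^{-1}E^*|x-x'|\big). \tag{3.6}$$

To prove $E^*\succeq h^{(l+1)/2}$, we may assume $E^*\le h^{(l+1)/2}\le h^{3/2}$. Then (3.6) gives $r\le W$ on $D$. By (2.4) and (3.6), Proposition 3.4 applies with
$$M=Ch^{-l}(E^*+h^l),\qquad\delta=Ch^{-1}(E^*+h^l).$$
Thus $(E^*+h^l)^2\succeq h^{l+1}$. Since $l\ge2$, it follows that $E^*\succeq h^{(l+1)/2}$.

To prove $E^*\ge ch^2$, put $m=Q_h^*f_1-f_1=h^2\partial_1r_h/r_h$. For $t\in\Omega$, differentiating twice gives
$$Q_h^*\big[(f_1-f_1(t))^2\big](t)=h^2+h^4\frac{\partial_1^2r_h(t)}{r_h(t)}=h^2+h^2\partial_1m(t)+m(t)^2.$$
The left side is at most $CE^*$, because the function being approximated vanishes at $t$. Also $|m|\le CE^*$ on $\Omega$. On a fixed segment in $\Omega$ parallel to $e_1$, the mean value theorem provides a point $t$ with $|\partial_1m(t)|\le CE^*$. At this point, $CE^*\ge h^2(1-CE^*)$, which proves the claim. ∎

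*Remark 3.6.* Negative weights are essential. For $\psi=\gamma$ and nonnegative weights, $\Lambda=\|r_h\|_0$, so Theorem 3.5 gives $E\succeq1$. For such weights $|Q_h^*f|\le\|f\|_0$, so (2.4) holds without the term $h^{-l}E^*$. Either $Ch^{-1}E^*>1/(2L)$ in (3.6), or Proposition 3.4 applies with $M=C$ and $\delta=Ch^{-1}E^*+h$. In both cases $E^*\succeq h$.

Proposition 3.3 and Theorem 3.5 also identify $\varepsilon$ as a regularization parameter. It trades accuracy $\varepsilon$ against amplification $1/\varepsilon$ of data errors. For $\varepsilon\ge h^a$, no weights improve this trade by more than a logarithmic factor.

### 3.3. General even kernels

A different even kernel can gain at most half an order over the exponent $l/2$. The proof uses a quadratic identity of Rellich–Pohozaev type, related to the one-dimensional argument in [6].

**Theorem 3.7.** *Let $\psi$ be any even admissible kernel, let $l\ge2$, and fix $\tau>0$. For all centers and all real weights,*
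$$E\ge h^{(l+1)/2+\tau}.$$

*Proof.* We may assume $\tau<1/2$ and $E\le h$. Put $\delta=E+h^l$ and $M=h^{-l}\delta\ge1$. Since $\#S\le Ch^{-d}$, Lemma 2.4 gives

$$|\omega(\phi)|\le CM\max_{|\alpha|\le l}h^{|\alpha|}\|\partial^\alpha\phi\|_0. \tag{3.7}$$

Fix $f,g\in C^\infty(\mathbb R^d)$, and put $F(x)=(Q_hf-f)(hx)$. On $D$ we have $|F|\le C\delta$. By Lemma 2.4, we also have $|\partial^\alpha F|\le C_\alpha M$ on $D$ for every $\alpha$.

Fix an integer $n>l(l+1)/\tau$ and put $\lambda=h^{l/n}$. On the cone $x+\lambda(\Gamma_x-x)$, the Taylor polynomial of $F$ at $x$ of degree $n-1$ is bounded by $C(\delta+M\lambda^n)\le C\delta$. Equivalence of norms on polynomials of this degree gives
$$|\partial^\alpha F(x)|\le C\delta\lambda^{-|\alpha|}\le C\delta h^{-\tau},\qquad x\in D,\ |\alpha|\le l+1.$$
Inserting this into (3.7), we obtain

$$\big|\omega\big(g\,\partial_1(Q_hf-f)\big)\big|\le Ch^{-l-1-\tau}\delta^2. \tag{3.8}$$

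Because $\partial_1\psi$ is odd,
$$\omega(g\,\partial_1Q_hf)=\sum_{i,j}\omega_i\omega_j\,g(t_i)f(t_j)\,(\partial_1\psi_h)(t_i-t_j)=-\omega(f\,\partial_1Q_hg).$$
Combining this identity with (3.8) for the pairs $(f,g)$ and $(g,f)$ gives
$$|\omega(\partial_1(fg))|\le Ch^{-l-1-\tau}\delta^2.$$

Now choose $\phi\in C_c^\infty(\Omega)$ with $\int\phi=1$. Take $f=1$, and let $g$ be a primitive of $\phi$ in the first variable. By Lemma 2.5, $\omega(\partial_1(fg))=\omega(\phi)\ge1/2$. Hence $E+h^l\ge ch^{(l+1+\tau)/2}$. Since $(l+1+\tau)/2<l$, the theorem follows for small $h$. ∎

The last step is where the boundary enters. On a torus, a function with nonzero integral has no primitive.

## 4. Rates in the number of centers

We now fix $N$ and let the scale vary as well. Put $\beta=\min\{k,l/2\}$ and $\beta^*=\min\{k,(l+1)/2\}$.

**Theorem 4.1.** *Let $\psi$ be of Gaussian type and of order $k$, and let $N\ge3$.*

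*(a) For every $h\le h_0$, any $N$ centers, and any weights,*
$$E\ge cN^{-\beta/d}(\ln N)^{-C}.$$
*If $\psi=\gamma$ and $l\ge2$, then also $E^*\ge cN^{-\beta^*/d}(\ln N)^{-C}$.*

*(b) Let $N$ be large and $h=N^{-1/d}\ln^5N$. On $h$-regular centers, the weights specified in Theorem 3.1 give*
$$E\le CN^{-\beta/d}(\ln N)^C\qquad\text{and, for }l\ge2,\qquad E^*\le CN^{-\beta^*/d}(\ln N)^C.$$

*Proof.* Part (b) follows from Theorem 3.1. For (a), put $\rho=\sup_{t\in\Omega}\operatorname{dist}(t,\Xi)$. Comparing volumes gives $\rho\ge cN^{-1/d}$.

If $\rho\le hL$, then $L\le C\ln N$ and $h\ge cN^{-1/d}/\ln N$. Theorem 3.1 gives both claims.

Suppose instead that $T:=\rho/h>L$. Choose $x\in D$ at distance at least $T/2$ from all $z_j$. Then $|s-x|\ge T/3$ for all $s\in S'$. If $E\le1/2$, then Lemma 2.4 and (2.2) give
$$1/2\le r(x)\le Ch^{-l}\sum_{s\in S'}e^{-|s-x|^2/4}\le Ch^{-l}e^{-cL^2},$$
which is false for small $h$. Hence $E>1/2$.

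For the rational scheme with $\psi=\gamma$, suppose that $E^*\le c_1\rho$, where $c_1$ is a sufficiently small constant. Take $r>0$ as before. By (3.6), $r(s)\le r(x)e^{|s-x|^2/8}$ for $s\in S'$. Then (2.4) gives $r(x)\le Ch^{-l}e^{-cL^2}r(x)$, again a contradiction. Thus $E^*>c_1\rho\ge cN^{-1/d}$, which suffices because $\beta^*\ge1$. ∎

Both kinds of centers used in [7] satisfy the hypothesis of part (b), with $b=5d+1$. In the following examples, $h=N^{-1/d}\ln^5N$, so that $L\sim d^{-1}\ln N$.

**Example 1: Monte Carlo centers.** Let the $t_j$ be independent and uniform on $\Omega$. Cover $\Omega$ by $O(N)$ balls centered in $\Omega$, of radius $hL^{-3}/2\asymp N^{-1/d}\ln^2N$. By the cone condition, each ball contains no $t_j$ with probability at most $e^{-c\ln^2N}$.

The concentric balls of radius $3h$ contain $O(\ln^{5d}N)$ points in expectation. By Chernoff's bound, each contains more than $L^{5d+1}$ points with probability at most $e^{-c\ln^2N}$. Every ball of radius $h$ that meets $\Omega$ lies in one of these larger balls. So the centers are $h$-regular with probability at least $1-Ce^{-c\ln^2N}$.

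**Example 2: Low-discrepancy centers.** Let $\Omega=(0,1)^d$, and let the centers have star discrepancy $O(N^{-1}\ln^dN)$, as Halton points do. Every axis-parallel box $B\subset\Omega$ contains $N|B|+O(\ln^dN)$ centers. Thus every cube in $\Omega$ of side $cN^{-1/d}\ln^2N$ contains a center, and every ball of radius $h$ contains $O(\ln^{5d}N)$ centers. The centers are $h$-regular for all large $N$.

For the Gaussian, the rates in [7] are $N^{-2/(d+4)}$ for Monte Carlo centers and $(N^{-1}\ln^dN)^{2/(d+2)}$ for quasi-Monte Carlo centers. They hold for equal weights on interior subdomains. With the same kernel, the same centers, and $l\ge3$, the weights (3.1) give $Q_h^*$ the rate $N^{-2/d}$ up to logarithms, uniformly on all of $\Omega$. The price is one linear solve, shared by all target functions, and the amplification of data errors described in Remark 3.6.

*Remark 4.2.* The results are asymptotic. We have not optimized the powers of the logarithms, and we report no numerical experiments. Three questions remain open:

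- What are the exact orders in $L^p$ for $p<\infty$?
- Is the upper bound in Theorem 3.1(b) sharp for kernels other than $\gamma$?
- Can some even kernel give $Q_h$ an order in the interval $(l/2,(l+1)/2]$?

## References

[1] B. Adcock, D. Huybrechs, and C. Piret, *Stable and accurate least squares radial basis function approximations on bounded domains*, arXiv:2211.12598, 2022.

[2] Z. Chen and F. Cao, *Global errors for approximate approximations with Gaussian kernels on compact intervals*, Appl. Math. Comput., 217 (2010), pp. 725–734.

[3] J. M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys., 34 (1973), pp. 251–270.

[4] S. Deparis, D. Forti, and A. Quarteroni, *A rescaled localized radial basis function interpolation on non-Cartesian and nonconforming grids*, SIAM J. Sci. Comput., 36 (2014), pp. A2745–A2762.

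[5] B. Efron, *Tweedie's formula and selection bias*, J. Amer. Statist. Assoc., 106 (2011), pp. 1602–1614.

[6] U. Frisch and H. Frisch, *Non-LTE transfer: $\sqrt\varepsilon$ revisited*, Mon. Not. R. Astron. Soc., 173 (1975), pp. 167–182.

[7] W. Gao, G. E. Fasshauer, X. Sun, and X. Zhou, *Optimality and regularization properties of quasi-interpolation: Deterministic and stochastic approaches*, SIAM J. Numer. Anal., 58 (2020), pp. 2059–2078.

[8] W. Gao, L. Hu, Z. Sun, and C. Wang, *Quasi-interpolation using generalized Gaussian kernels*, arXiv:2407.21283, 2024.

[9] T. Gasser and H.-G. Müller, *Kernel estimation of regression functions*, in Smoothing Techniques for Curve Estimation, Lecture Notes in Math. 757, Springer, Berlin, 1979, pp. 23–68.

[10] Y. Grabovsky and N. Hovsepyan, *Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces*, Inverse Problems, 36 (2020), 035001.

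[11] P. Hall and B. A. Turlach, *Reducing bias in curve estimation by use of weights*, Comput. Statist. Data Anal., 30 (1999), pp. 67–86.

[12] F. Lanzara, V. Maz'ya, and G. Schmidt, *Approximate approximations from scattered data*, J. Approx. Theory, 145 (2007), pp. 141–170.

[13] D. Levin, *The approximation power of moving least-squares*, Math. Comp., 67 (1998), pp. 1517–1531.

[14] V. Maz'ya and G. Schmidt, *Approximate Approximations*, Math. Surveys Monogr. 141, AMS, Providence, RI, 2007.

[15] F. Müller and W. Varnhorn, *Error estimates for approximate approximations with Gaussian kernels on compact intervals*, J. Approx. Theory, 145 (2007), pp. 171–181.

[16] C. Rieger and B. Zwicknagl, *Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning*, Adv. Comput. Math., 32 (2010), pp. 103–129.

[17] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, NJ, 1970.

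[18] Z. Sun, *Weight-adapted ANOVA kernels for high-dimensional periodic approximation*, arXiv:2610.19409, 2026.

[19] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, Cambridge, 2005.

[20] D. R. Wilhelmsen, *A Markov inequality in several dimensions*, J. Approx. Theory, 11 (1974), pp. 216–220.
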